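# DECIDING WHETHER THE MED ITERATION REACHES A MAXIMIZER IS EXPTIME-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiggins' minimum entropy deconvolution (MED) iteration never decreases the varimax norm $V_2^4$, and Tang and Wang proved that its accumulation points are stationary. Their work was prompted by the experience that the iteration always ends at a maximizer. We prove that, in exact arithmetic, it is EXPTIME-hard to decide whether this happens for a given integer trace and the usual one-spike initial filter. Hence, unconditionally, no polynomial-time algorithm decides it. The proof gives traces of size polynomial in $N$ on which every local maximizer is global, and yet, from all but a fraction $1/N$ of the initial filters, the norm stays at most $1/N$ of its maximum for a number of steps given by a tower of $N$ twos. On some of these traces the iteration then converges to a maximizer; on others its limit is not a local maximizer. We also prove that approximating a local maximizer by any method is NP-hard. All these are worst-case results.

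## §1 Introduction

Minimum entropy deconvolution [2] looks for a filter which makes an observed trace as spiky as possible. Let $x\neq0$ be a finite real sequence, let $f\in\mathbb R^l$ be a filter, and let $Xf=x*f$ be their full convolution. The varimax norm is

$$V(f)=V_2^4(f)=\frac{\|Xf\|_4^4}{\|Xf\|_2^4},\tag{1.1}$$

and the MED iteration is

$$f\longmapsto (X^{\mathsf T}X)^{-1}X^{\mathsf T}(Xf)^3,\tag{1.2}$$

followed by normalization. The cube is taken entrywise. The usual initial filter is a *spike*, that is, a coordinate vector.

Tang and Wang [1] proved that $V$ does not decrease along (1.2) and that all accumulation points are stationary; they did the same for $V_2^p$, $p>2$. The question behind their paper is stronger. In experiments such as [3] the iteration always arrived at a maximizer, and they wished to exclude exceptions.

The iteration is a special case of Boyd's power method [4] and of the symmetric higher-order power method [5]. General theory now gives convergence of the whole sequence for ascent methods of this kind [6], and avoidance of strict saddle points from almost every start [7]. For statistical justifications of inverse filtering see [8,9]. On the negative side, maximizing (1.1) over a general subspace is NP-hard [10], and gradient descent can need exponentially many steps to pass its saddle points [11]. Doubly exponential lower bounds are known for learning dynamics in potential games [12]. Predicting the output is PSPACE-complete for the simplex method, the $k$-means method, and gradient descent on functions given by circuits [13,14,15]. None of these lower bounds concerns convolution matrices, and PSPACE-hardness excludes a polynomial-time algorithm only if $\mathrm P\ne\mathrm{PSPACE}$.

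In this paper we show that exceptions exist, that they can attract nearly all initial filters, and that recognizing them is provably intractable. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$. For any exponential-time computation we build an integer trace on which (1.2) converges to a maximizer exactly when the computation accepts. The trace has size polynomial in the input and in a parameter $N$, and the iteration first spends $\operatorname{tow}(N)$ steps with $V\le V_{\max}/N$ (Theorem 4.1). To our knowledge, neither EXPTIME-hardness nor a non-elementary number of steps was known for power methods, even without the convolution structure.

These statements concern specially built traces, the exponent $p=4$, and exact arithmetic. They make no claim about typical data or floating-point runs. Theorem 2.2 is independent of the method: it is NP-hard to find a filter whose output lies within an angle less than $\pi/4$ of the output of a local maximizer.

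In §2 we show that one trace can realize exactly a large class of discrete selection equations. In logarithmic coordinates these are close to Skorokhod reflection problems [16]. Nonsymmetric reflection problems and replicator equations are known to simulate Turing machines [17,18]. Ours must be symmetric, because (1.2) is an ascent method, and §3 shows that symmetric ones can still compute for exponentially many steps. In §4 this computation is run while the iteration approaches a degenerate stationary point, where the discretization errors are summable.

## §2 The Realization of a Selection Equation by a Trace

Rational numbers are written in binary, and the filter length in unary. For $f=(f_0,\dots,f_{l-1})$ put $\hat f(\zeta)=\sum_sf_s\zeta^s$, and let $f_s=0$ for all other $s$. A *block* is a finite sequence $a$. Its two forms are

$$S_a(f)=\|a*f\|_2^2,\qquad Q_a(f)=\|a*f\|_4^4 .$$

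If blocks are concatenated with $l-1$ zeros between them, their forms add. A form is *shift-invariant* if the coefficient of each monomial depends only on the differences of its indices. The forms $S_a$, $Q_a$ and $|\hat f(\zeta)|^2$, $|\zeta|=1$, are shift-invariant, and so are products of such forms.

**Definition 2.1.** *Admissible data consist of integers $R\ge d\ge2$, rational numbers $\mu_1,\dots,\mu_d\in[1/R,R]$, and a symmetric rational $d\times d$ matrix $B$ with*

$$|B_{jk}-1|\le\frac1{4d}\quad(j\ne k),\qquad 1-\frac1{4d}\le B_{jj}\le R.$$

In this section $l=2d$. "Polynomial time" for admissible data means polynomial in $R$ and in the length of the data. A positive number is *tame* if it lies between two fixed powers of $R$.

**Lemma 2.1.** *Let $\alpha,\beta>0$ be rational, with $\alpha\ge24\sqrt\beta$. One can find rational numbers $c_\nu$ with $\sum c_\nu^2=\alpha$ and $\sum c_\nu^4=\beta$, in time polynomial in $\alpha^2/\beta$ and the lengths of $\alpha,\beta$.*

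*Proof.* Multiplying $(\alpha,\beta)$ by $(m^2,m^4)$ for a suitable integer $m$, we may assume that both are multiples of 12 and that $\alpha\le\beta$. The expansion of $\beta$ in base 16 gives a list of powers of 2 with $\sum c^4=\beta$ and $\sum c^2\le20\sqrt\beta$. Let $2^J$ be its largest entry.

To *split* an entry $c\ge2$ is to replace it by sixteen copies of $c/2$. This preserves $\sum c^4$ and adds $3c^2$ to $\sum c^2$. Split one entry of each of the sizes $2^J,2^{J-1},\dots,2$. Now $\sum c^2\le24\sqrt\beta\le\alpha$, and every size below $2^J$ occurs at least 15 times. The deficit $\alpha-\sum c^2$ is a multiple of 12, since $c^4\equiv c^2\pmod{12}$.

While the deficit is at least $3c_{\max}^2$, split a largest entry. This is possible, since $c_{\max}=1$ would give $\sum c^2=\beta\geq\alpha$. As $c_{\max}^2\ge\beta/\alpha$, there are at most $\alpha^2/\beta$ such steps. At the end $c_{\max}=2^j$ and the deficit is below $3\cdot4^j$. Expanding one twelfth of it in base 4, we remove it with at most three splits of each size $2,\dots,2^{j-1}$. ∎

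**Lemma 2.2.** *From admissible data one can compute in polynomial time rational blocks $a_i$, tame rational weights $\alpha_i,\beta_i$, and distinct points $\zeta_1,\dots,\zeta_d$ of the open upper unit semicircle with rational real parts, such that the forms $P_j=\mu_j|\hat f(\zeta_j)|^2$ satisfy*

$$\sum_i\alpha_iS_{a_i}=\sum_jP_j,\qquad \sum_i\beta_iQ_{a_i}=\sum_{j,k}B_{jk}P_jP_k.\tag{2.1}$$

*Proof.* We first solve (2.1) approximately for $\zeta_j=e^{\pi\mathrm i(2j-1)/l}$. For these points Parseval's identity reads

$$\|f\|_2^2=\frac1d\sum_jP_j/\mu_j.\tag{2.2}$$

Given $n$, put $q=4n^2+1$ and $\varphi_j=2\pi(k_0+k_1j+k_2j^2)/q$ for $1\le j\le n$. Average over $(k_0,k_1,k_2)\in(\mathbb Z/q)^3$. A pair of integers is determined by its sum and its sum of squares. Hence the second and fourth moments of $\sum_j\operatorname{Re}(c_je^{\mathrm i\varphi_j})$ are

$$\tfrac12\sum|c_j|^2\quad\text{and}\quad\tfrac38\Big[2\Big(\sum|c_j|^2\Big)^2-\sum|c_j|^4\Big].$$

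We use four kinds of families of blocks.

(a) For $I\subset\{1,\dots,d\}$ with $|I|\in\{1,2,d\}$, take $a_t=\sum_{j\in I}\sqrt{\mu_j}\operatorname{Re}(e^{\mathrm i\varphi_j}\zeta_j^{-t})$, $1\le t\le L$. Averaged over the phases and divided by $L$, their forms are $\frac12\sum_IP_j$ and $\frac38Q_I$, where

$$Q_I=2\Big(\sum_IP_j\Big)^2-\sum_IP_j^2,$$

up to end effects with coefficients at most $R^{O(1)}/L$.

(b) Take $a_t=\cos\varphi_t$, $1\le t\le L$, with $n=L$. In the same sense, the forms are $\frac12\|f\|_2^2$ and $\frac38(2\|f\|_2^4-\|f\|_4^4)$.

(c) The unit impulse $\delta_0$ has the forms $\|f\|_2^2$ and $\|f\|_4^4$. For $1\le k<l$, the two blocks $\delta_0\pm\delta_k$ together have the forms $4\|f\|_2^2$ and $4\|f\|_4^4+12\sum_sf_s^2f_{s+k}^2$.

(d) Let $\mathcal G$ consist of all nonzero integer blocks of length $l$ with $\|a\|_1\le4$. By symmetry under sign changes, their total forms are a multiple of $\|f\|_2^2$ and a combination of the sums $\sum_sf_s^2f_{s+k}^2$, $0\le k<l$.

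Ignore the end effects for the moment. By (2.2), the quadratic form of every family is a nonnegative combination of the $P_j$. Give all families a small tame weight, and make up the difference with the families (a) with $|I|=1$. This gives the first identity of (2.1).

For the second, start from $\mathcal G$. Add the pairs in (c) until all monomials $f_s^2f_t^2$, $s\ne t$, have the same coefficient. Then add (b) and $\delta_0$ to obtain a multiple of $\|f\|_2^4$. All these weights can be taken tame. Scale them by a tame factor so small that, by (2.2), subtracting the resulting form changes the entries of $B$ by at most $1/(8d)$. Next subtract $\frac12(1-\frac1{2d})Q_{\{1,\dots,d\}}$. The remaining off-diagonal entries lie in $[\frac1{8d},\frac7{8d}]$, and the diagonal ones are at least $\frac12-\frac1{8d}$. Remove the former with $Q_{\{j,k\}}=P_j^2+P_k^2+4P_jP_k$. This leaves diagonal entries at least $1/16$, which are removed with $Q_{\{j\}}=P_j^2$.

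Every family now has a tame weight in both identities, and these weights do not depend on $L$. Take $L$ to be a large power of $R$, round the blocks to rational ones, and move the $\zeta_j$ slightly along the circle to make their real parts rational. The errors in (2.1) are then rational shift-invariant forms, with coefficients below any prescribed negative power of $R$.

Finally, the polarization identity gives

$$\sum_t\prod_{i=1}^4f_{t+s_i}=\frac1{384}\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\sum_t\Big(\sum_i\epsilon_if_{t+s_i}\Big)^4,$$

also for repeated indices, and there is an analogous identity in degree two. So the errors can be removed exactly by changing each weight in $\mathcal G$ by less than half its value. ∎

**Theorem 2.1.** *From admissible data one can compute in polynomial time an integer trace $x$, points $\zeta_j$ as in Lemma 2.2, and rational $\alpha,\beta>0$ with*

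$$\|Xf\|_2^2=\alpha\sum_jP_j,\qquad\|Xf\|_4^4=\beta\sum_{j,k}B_{jk}P_jP_k .$$

*Put $w_j=P_j/\sum_kP_k$. Then $V=(\beta/\alpha^2)\,w^{\mathsf T}Bw$, and $f$ is a local maximizer of $V$ iff $w$ is a local maximizer of $w^{\mathsf T}Bw$ on the probability simplex. The MED iteration acts by*

$$w_j\longmapsto\frac{w_j(Bw)_j^2}{\sum_kw_k(Bw)_k^2},\tag{2.3}$$

*and the normalized filters converge whenever $w$ does.*

*Proof.* Choose a tame integer $\lambda$ with $\lambda\alpha_i\ge24\sqrt{\beta_i}$ for all $i$. Apply Lemma 2.1 to $(\lambda\alpha_i,\beta_i)$, concatenate all the blocks $c_{i\nu}a_i$, and clear denominators. This gives $x$.

The map $f\mapsto g=(\sqrt{\mu_j}\hat f(\zeta_j))_j$ is a linear bijection of $\mathbb R^{2d}$ onto $\mathbb C^d$, since a nonzero polynomial of degree below $2d$ cannot vanish at all $\zeta_j,\bar\zeta_j$. The map $g\mapsto w$ is continuous and open, which proves the assertion on maximizers. The right side of (1.2) is the gradient of $\frac14\|Xf\|_4^4$ for the Euclidean norm $\|Xf\|_2=\sqrt\alpha\,\|g\|_2$. Up to a common positive factor it therefore multiplies $g_j$ by $(Bw)_j>0$. This gives (2.3) and shows that the arguments of the $g_j$ never change. ∎

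We first apply this to arbitrary algorithms. The use of a half-integer threshold follows Ahmadi and Zhang [19].

**Theorem 2.2.** *Given an integer trace and a filter length, it is NP-hard to find a rational filter whose output makes an angle less than $\pi/4$ with the output of some local maximizer of $V$.*

*Proof.* Let $G$ be the adjacency matrix of a graph on the vertices $1,\dots,d-1$, with clique number $k$. By the Motzkin–Straus theorem [20], the maximum of $u^{\mathsf T}Gu$ on the simplex is $1-1/k$. Given an integer $r\ge2$, put $\lambda=1-1/(r-\frac12)$. Add an index $0$, write $w=(w_0,(1-w_0)u)$, and apply Theorem 2.1 with $\mu_j=1$ and

$$w^{\mathsf T}Bw=1+\frac1{4d}(1-w_0)^2\,(u^{\mathsf T}Gu-\lambda).$$

If $k<r$, the only local maximizer has $w_0=1$. If $k\ge r$, that point is not a local maximizer. Nor is there one with $0<w_0<1$. Indeed, $u$ would then be a local maximizer of $u^{\mathsf T}Gu$ with value $\lambda$. A local maximizer of a quadratic is a global one on the face given by its support, so its value is $1-1/j$ for an integer $j$, which differs from $\lambda$.

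Thus all local maximizers have $w_0=1$ in the first case, and $w_0=0$ in the second. Angles between outputs equal angles between the vectors $g$. So a filter as in the statement has $w_0<\frac12$ iff $k\ge r$. ∎

## §3 The Computation with Running Maxima

For a function $\phi$ of continuous or discrete time, let

$$\mathcal M\phi(s)=\max\Big(0,\sup_{\sigma\le s}\phi(\sigma)\Big).$$

On vectors $\mathcal M$ acts entrywise. The norm $\|\cdot\|$ is the maximum norm, or the corresponding matrix norm.

**Definition 3.1.** *A network consists of a rational matrix $\Gamma$ with $\|\Gamma\|\le\frac12$ and rational vectors $b$ and $c\ge0$. Its solution is defined by*

$$Y=\mathcal M(\Gamma Y+bs-c),\qquad s\ge0,\tag{3.1}$$

*and its depth is $D=Y-(\Gamma Y+bs-c)\ge0$. The network is reversible if there are $\gamma_a>0$ with $\gamma_a\Gamma_{aa'}=\gamma_{a'}\Gamma_{a'a}$ for all nodes $a,a'$.*

The next lemma is the contraction argument of Harrison and Reiman [16].

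**Lemma 3.1.** *Equation (3.1) has a unique continuous solution. It has $Y(0)=0$ and Lipschitz constant at most $2\|b\|$, and $Y_a$ is locally constant where $D_a>0$. If two bounded functions satisfy an equation $Y=\mathcal M(\Gamma Y+\psi)$ up to errors $e_1,e_2$ on an initial segment of continuous or discrete time, they differ there by at most $2(e_1+e_2)$.*

*Proof.* The operator $\mathcal M$ increases neither uniform distances nor Lipschitz constants. So the right side of the equation is a contraction with factor $\frac12$, and iteration from $Y=0$ gives the solution. A running maximum is locally constant where it exceeds its argument. ∎

Recall that EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$. From now on we fix $\mathcal L\in\mathrm{EXPTIME}$.

**Lemma 3.2.** *There is a rational matrix $M$, whose first two rows are the first and third coordinate vectors, with the following property. From a word $\omega$ one can compute in polynomial time an integer $n\le\mathrm{poly}(|\omega|)$ and a rational vector $\xi^0\ge0$ with $\xi^0_1=1$, $\xi^0_2=0$, such that the sequence*

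$$\xi^{k+1}=(M\xi^k)_+$$

*has $\xi_3^k\ge1$ for some $k<2^n$ if $\omega\in\mathcal L$, and $\xi^k_3=0$ for all $k$ otherwise.*

*Proof.* Let $\sigma(t)=t_+-(t-1)_+$. Siegelmann and Sontag [21] proved that every Turing machine is simulated by an iteration $u\mapsto\sigma(M_0u+m_0)$ with rational coefficients. Its initial vector has entries in $[0,1]$ and is computable from the input in polynomial time. A designated coordinate stays 0 if the machine does not halt, and otherwise equals 1 after a number of steps polynomial in the running time and the input length.

Apply this to a machine which halts in exponential time on $\mathcal L$ and does not halt elsewhere. Write $u=u'-u''$, where $u',u''$ are updated by the two terms of $\sigma$; initially $u''=0$. Supply the constants by a coordinate $\xi_1=1$. Let $\xi_3$ be the designated coordinate of $u'$, and let $\xi_2$ copy $\xi_3$. ∎

**Theorem 3.1.** *From $\omega$ one can compute in polynomial time a reversible network, rational weights $\gamma_a$ for it, and a rational affine function $H=h_0+h\cdot Y$, such that for some $\theta$ with $2^{-2^{\mathrm{poly}(|\omega|)}}\le\theta\le \min(1,h_0)$:*

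*(i) if $\omega\in\mathcal L$, then $H(s_0)\le-\theta$ for some $s_0\in[\theta,2]$;*

*(ii) if $\omega\notin\mathcal L$, then $H(s)\ge\theta(1+s)$ for all $s\ge0$.*

*Proof.* **The clock.** Divide $[0,3]$ into intervals of length $2^{-\nu}$, numbered $1,2,\dots$. For $j$ modulo 3, let $R_j^\nu(s)$ be the time spent up to $s$ in the intervals of class $j$. With the nodes $U_j=\mathcal M(s-j)$, $0\le j\le3$, we have $R_j^0=U_{j-1}-U_j$ for $j=1,2,3$. For $0\le\nu<n$ introduce the nodes

$$U_j^\nu=\mathcal M\big(R_j^\nu-\tfrac12R_{j-1}^\nu-2^{-\nu-1}\mathbf 1_{j=1}\big),\qquad j=1,2,3.$$

At the start of each interval of class $j$, the argument is $2^{-\nu-1}$ below $U_j^\nu$. So $U_j^\nu$ is the time spent in the second halves of these intervals. Hence, with indices modulo 3,

$$R_j^{\nu+1}=R^\nu_{2j+2}-U^\nu_{2j+2}+U^\nu_{2j},$$

and each $R_j^\nu$ is a linear combination of earlier nodes. Put $p=2^{-n}$ and add the nodes

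$$C_j=\mathcal M(R_j^n-s/6-p/3),\qquad j=1,2,3.$$

For $1\le k\le3\cdot2^n$, the $k$-th *window* is $[(k-\frac34)p,(k+\frac14)p]$. The argument of $C_j$ has slope $5/6$ on intervals of class $j$ and slope $-1/6$ elsewhere. Its depth is at least $p/3$ at time 0 and at the start of each such interval. Therefore $C_j$ gains at least $p/6$ in each window $k\equiv j$, and has depth at least $p/24$ outside these windows.

**The registers.** The remaining nodes are $(j,i,\pm)$, where $j$ modulo 3 is a *layer* and $i$ is a coordinate of $\xi$. Define a symmetric matrix $E$ on them. Its entry between $(j,i,\pm)$ and $(j-1,i',+)$ is $\max(M_{ii'},0)$. Its entry between $(j,i,\pm)$ and $(j-1,i',-)$ is $\min(M_{ii'},0)$. Entries within a layer are zero.

Choose an integer $\Lambda\ge4$ such that $(\Lambda-\frac12)M_{ii'}\ge\frac32\|M\|$ for all positive entries of $M$. Put

$$\varepsilon=\frac1{4\Lambda\|E\|},\qquad G=(I+\varepsilon E)^{-1},\qquad\theta_0=\frac p{16\|\xi^0\|}.$$

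Let the vector $v^j$ vanish on layer $j$; on the other layers let it be $\Lambda$ at the nodes with sign $+$, and 1 at those with sign $-$. Let $D^0$ equal $\theta_0\xi_i^0$ at $(0,i,\pm)$ and zero elsewhere. The register equations and the resulting depths are

$$Y=\mathcal M\Big((I-G)Y+G\sum_jv^jC_j-D^0\Big),\qquad D=D^0+G\Big(Y-\sum_jv^jC_j\Big).\tag{3.2}$$

The matrix $I-G$ is symmetric and has norm at most $1/8$.

**Reversibility.** Give level 0 to the $U_j$, level $\nu+1$ to the $U_j^\nu$, level $n+1$ to the $C_j$, and level $n+2$ to the registers. Apart from $I-G$, each equation involves only lower levels. Measuring the levels in geometrically changing units, we make these other coefficients have absolute row sums at most $1/8$. We then have a network.

Put $\gamma_a=\gamma^{\operatorname{level}(a)}$. Whenever $a'$ has lower level than $a$, insert the new coefficient $\Gamma_{a'a}=\gamma_a\Gamma_{aa'}/\gamma_{a'}$. For small $\gamma$ the result is a reversible network with the same register equations. The new coefficients are at most $\gamma$ in absolute value and multiply only nodes of positive level. In the old solution these nodes are constant for $s\ge3$, and hence bounded by $2^{\mathrm{poly}}$.

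By Lemma 3.1 we can choose $\gamma=2^{-\mathrm{poly}}$ so that, for all $s$, the clock variables and their depths change by less than $p/100$. Here and below we use the original units. In the new solution, therefore, $C_j$ is *exactly* constant outside the windows $k\equiv j$ and gains at least $p/8$ in each of them. Also $U_3=0$ on $[0,2]$, and $U_3\ge(s-4)_+$ everywhere.

**The computation.** We claim that at the end of window $k$ the register depths are $\theta_0\varepsilon^k\xi_i^k$ at $(k,i,\pm)$, and zero on the other two layers. Suppose this holds with $k-1$ at the start of window $k$. Write $C=C_k$ and $v=v^k$. In this window (3.2) gives

$$\dot D+\varepsilon E\dot D=\dot Y-v\dot C\quad\text{a.e.}\tag{3.3}$$

Almost everywhere, $D_a=0$ implies $\dot D_a=0$, and $D_a>0$ implies $\dot Y_a=0$. Hence $\|\dot D\|\le2\Lambda\dot C$, and

$$|\dot D_a+v_a\dot C|\le\tfrac12\dot C\qquad\text{where }D_a>0.\tag{3.4}$$

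The same argument shows that the registers are constant whenever all $C_j$ are; this starts the induction.

By (3.4), layer $k+1$ stays at depth zero. The depths in layer $k-1$ start at no more than $p/16$, because $\varepsilon\|M\|\le1$. So they decrease to zero within the window.

Let $a=(k,i,\pm)$ and $g=\varepsilon(ED)_a$. By (3.3), $D_a+g$ is nondecreasing and increases only where $D_a=0$. Initially $D_a=0$. Thus $D_a+g$ is the maximum of $g$ since the start of the window.

The function $g$ starts at $\theta_0\varepsilon^k(M\xi^{k-1})_i$ and ends at 0. By (3.4) and the choice of $\Lambda$, it does not increase as long as one of its positive terms is nonzero. Afterwards it is nonpositive. So the final value of $D_a$ is the positive part of the initial value of $g$. This proves the claim.

**The answer.** Let

$$H=\sum_{j}\big(D_{(j,1,+)}-2D_{(j,2,+)}\big)+U_3,\qquad\theta=\tfrac15\,\theta_0\,\varepsilon^{3\cdot2^n}.$$

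By (3.2), $H$ is affine in the nodes, with $h_0=\theta_0$. If $\omega\in\mathcal L$, then $H\le-\theta_0\varepsilon^k$ at the end of some window $k\le2^n$. This proves (i).

If $\omega\notin\mathcal L$, then $g$ vanishes throughout window $k$ for $i=2$, so the depths $D_{(j,2,+)}$ are always zero. For $i=1$ the function $g$ is nonincreasing, and so

$$D_{(k,1,+)}+\varepsilon D_{(k-1,1,+)}=\theta_0\varepsilon^k$$

throughout window $k$. Hence $H\ge5\theta+(s-4)_+\ge\theta(1+s)$. ∎

## §4 The Proof of the Hardness

Fix $\omega$ and its network. Let $N\ge|\omega|$ be an integer larger than a constant depending on $\mathcal L$. In this section the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(N)}$. We shall repeatedly use that $\operatorname{tow}(N)$ exceeds any given $2^{2^{\mathrm{poly}(N)}}$ for large $N$.

The indices of $w$ are a background index $0$, the timer indices $1,\dots,N$, and the *core*. The core consists of the nodes $a$ of the network, a reference index $o$, and an index $*$. Let $d$ be the total number of indices. Put

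$$z=\sum_{j\in\text{core}}w_j,\qquad z_i=w_i+\dots+w_N+z\quad(1\le i\le N).$$

Below, $\Gamma$ and $h$ act on the node coordinates only. Define

$$\Pi(w)=\sum_a\gamma_aw_a\big((\Gamma w)_a-w_a+2\kappa b_az-2c_aw_1\big)-2\delta w_*(h_0w_1+h\cdot w).$$

Choose $\kappa$, then a common factor for the $\gamma_a$, and then $\delta$, all rational of polynomial length. We require that $\kappa,\gamma_a,\delta\in(0,1]$, that the symmetric matrix of $\Pi$ have entries of absolute value at most $1/4$, and that

$$\kappa|b_a|\le\frac1{16d},\qquad\frac{\delta|h_a|}{\gamma_a}\le\varepsilon_*:=\frac1{16d(1+\|h\|_1)}.\tag{4.1}$$

Define the symmetric matrix $A$ by

$$w^{\mathsf T}Aw=-4z_1^2-\sum_{i=2}^Nz_i^2+(N+1)z^2+\Pi(w).\tag{4.2}$$

Its row and column 0 vanish, and all its other entries lie in $[-2N,-1]$. By reversibility,

$$(Aw)_a-(Aw)_o=\gamma_a\big((\Gamma w)_a-w_a+\kappa b_az-c_aw_1\big)-\delta h_aw_*,\tag{4.3}$$

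$$(Aw)_*-(Aw)_o=-\delta(h_0w_1+h\cdot w).\tag{4.4}$$

Set

$$\Theta=(3dN)^4,\qquad\eta=\frac1{128N^2d\Theta},\qquad\rho=\frac{\eta}{8N\Theta},\qquad\Omega=6N\Theta,$$

$$B=\mathbf 1\mathbf 1^{\mathsf T}+\eta A+Ne_*e_*^{\mathsf T},$$

where $e_j$ denotes a coordinate vector. Let $\mu_j=1$ outside the core, $\mu_*=\rho^2$, and $\mu_j=\rho$ on the rest of the core. These data are admissible with $R=\mathrm{poly}(N)$. Let $x$ be the trace given by Theorem 2.1.

Call a nonzero filter *flat* if $\max_j|\hat f(\zeta_j)|^2\le\Theta\min_j|\hat f(\zeta_j)|^2$. Consider the orbit $w(t)$, $t=0,1,\dots$, of (2.3) from a flat filter. Then $w_j(0)/w_k(0)$ is within a factor $\Theta$ of $\mu_j/\mu_k$. Put

$$W(t)=2\eta\sum_{t'<t}w(t'),\qquad Z(t)=2\eta\sum_{t'<t}z(t'),\qquad\widehat H=h_0W_1+h\cdot W.$$

The timer will make $W_1$ enormous and then freeze it. After that, the node coordinates of $W$ follow the network, magnified by the factor $W_1$.

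We define three times, each of which may be infinite:

- $\tau$ is the first time with $w_*\ge4\eta z_1$;
- $t_0$ is the first time with $Z\ge1/N$;
- $t_1\ge t_0$ is the first time with $e^Z\ge(\Omega/\rho)\,(1+\Omega(W_1+1))^N$.

Write $\Delta U(t)=U(t+1)-U(t)$. If $0\le\Delta U\le1$, then

$$\Delta e^U\le2e^U\Delta U,\qquad e^{-U}\Delta U\le-2\Delta e^{-U}.\tag{4.5}$$

**Lemma 4.1.** *If $\tau<\infty$, then $w(t)\to e_*$. If $\tau=\infty$, then $w(t)\to e_0$. For $t<\tau$ we have $w^{\mathsf T}Bw\le1$. With $\widehat A=A+(N/\eta)e_*e_*^{\mathsf T}$, for $t\le\tau$ and all $j,k$,*

$$\Big|\log\frac{w_j(t)}{w_k(t)}-\log\frac{w_j(0)}{w_k(0)}-(\widehat AW)_j+(\widehat AW)_k\Big|\le1.\tag{4.6}$$

*Proof.* We always have $(Bw)_0=1$, and $(Bw)_j\le1-\eta z_1$ for $j\ne0,*$. If $w_*\ge4\eta z_1$, then $(Bw)_*\ge1+Nw_*/2$. So this condition persists, $w_*$ increases, and $w_*/(1-w_*)$ grows at least geometrically.

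Let $t<\tau$. Then $w^{\mathsf T}Bw\le1-\eta z_1^2+16N\eta^2z_1^2\le1$. The ratio $r=(z_1-w_*)/w_0$ satisfies $r\ge z_1/2$ and $r(t+1)\le(1-\eta z_1)r(t)$. Hence

$$\eta\sum_{t<\tau}z_1^2\le2r(0)\le2d\Theta .$$

In particular $z_1\to0$ if $\tau=\infty$. Moreover $|(Bw)_j-1|\le4N\eta z_1$. So $2\log(Bw)_j$ differs from $2\eta(\widehat Aw)_j$ by at most $32N^2\eta^2z_1^2$. The sum of these errors is at most $1/2$, which gives (4.6). ∎

Call a time $t$ *safe* if $t\le t_0$, or if at time $t$

$$W_1\ge\operatorname{tow}(N)\quad\text{and}\quad\widehat H\ge\tfrac\theta2(W_1+\kappa Z).$$

**Lemma 4.2.** *If all times before $t$ are safe, then $t\le\tau$ and $W_*(t)\le\eta/N$. If $t$ is safe too, then $w_*(t)<4\eta w_o(t)$, and so $t<\tau$.*

*Proof.* By (4.4) and (4.6), up to time $\tau$ we have

$$w_*\le e\rho\Theta\,\exp\big(-\delta\widehat H+NW_*/\eta\big)\,w_o .\tag{4.7}$$

Up to time $t_0$ we have $Z\le2/N$, so $\delta\widehat H\ge-1$ at every safe time. By (4.5), the sum of $e^{-\delta\widehat H}\Delta Z$ over all safe times is at most

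$$\frac{3e}N+\frac4{\delta\theta\kappa}\,e^{-\delta\theta\operatorname{tow}(N)/2}\le1.$$

Now use induction on $t$. Summing (4.7) over the earlier times gives $W_*(t)\le e^2\rho\Theta\le\eta/N$. If $t$ is safe, (4.7) then gives $w_*\le e^3\rho\Theta w_o<4\eta w_o$. ∎

**Lemma 4.3.** *(i) If $t_0<\infty$, then $W_1(t_0)\ge\operatorname{tow}(N)$.*

*(ii) Every time $t\le t_1$ is safe and satisfies $Z=O(\log(2+W_1))$.*

*(iii) If $t_1<\infty$ and $T=W_1(t_1)$, then $T\le W_1\le T+1$ and $z_1\le2z$ for $t_1\le t\le\tau$.*

*(iv) If $\tau=\infty$, then $Z\to\infty$ and $t_1<\infty$.*

*Proof.* Put $S_i=W_{i+1}+\dots+W_N$. In the matrix of $\Pi$, the rows $1$ and $o$ are supported on the core, and the rows $2,\dots,N$ vanish. Thus (4.2) and (4.6) give, for $t\le\tau$,

$$w_j\le3\Theta e^{-S_i}w_i\qquad(1\le i<j\le N),\tag{4.8}$$

$$w_i\le(3\Theta/\rho)\,e^{NS_i-Z}w_o\qquad(1\le i\le N).\tag{4.9}$$

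Sum (4.8) over $j$ and over time, using (4.5). We obtain

$$e^{S_i}\le1+\Omega W_i.\tag{4.10}$$

(i) By Lemma 4.2, $t_0<\tau$, and $w_*\le w_o$ up to time $t_0$. Let $j\neq *$ be in the core. Since $c\ge0$, for $t\le t_0$ we have

$$(AW)_j-(AW)_N\le(N+\tfrac54)Z\le3.$$

Therefore $z\le e^4d\rho\Theta\,w_N$, and

$$W_N(t_0)\ge(e^4dN\rho\Theta)^{-1}\ge\Omega.$$

As $(e^u-1)/\Omega\ge2^u$ for $u\ge\Omega$, (4.10) gives $W_i(t_0)\ge2^{W_{i+1}(t_0)}$ for $i=N-1,\dots,1$.

(ii) The bound on $Z$ follows from the definition of $t_1$. For $t_0<t\le t_1$ it gives $\widehat H=h_0W_1+O(\log W_1)$. Since $h_0\ge\theta$, these times are safe by (i).

(iii) By (4.9) and (4.10), at any time in $[t_1,\tau]$ with $W_1\le T+1$ we have

$$w_1+\dots+w_N\le\frac\Omega{2\rho}(1+\Omega W_1)^Ne^{-Z}z\le\tfrac12e^{Z(t_1)-Z}z.$$

Summing from $t_1$ with (4.5) shows by induction that $W_1\le T+1$ persists. The displayed inequality also gives $z_1\le2z$.

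(iv) By (4.5), $\sum e^{-Z}\Delta Z\le2$. So (4.9) shows successively that $W_N,W_{N-1},\dots,W_1$ are bounded. If $Z$ were bounded too, then $w_1/w_0$ would be bounded below by (4.6). Since $w_0\to1$, this contradicts the boundedness of $W_1$. Hence $Z\to\infty$, and $t_1<\infty$. ∎

**Lemma 4.4.** *Suppose that $t_1<\infty$. Then $z\le4d\Theta w_o$ for $t<\tau$. For $t_1\le t\le\tau$,*

$$\big|\widehat H-T\,H(\kappa Z/T)\big|\le W_*+O(\log(T+Z)).\tag{4.11}$$

*Proof.* For $t<\tau$ we have $w_*\le z/2$. This follows from Lemma 4.2 up to time $t_1$, and from Lemma 4.3(iii) afterwards.

We show by induction that

$$w_a\le2\Theta w_o\qquad\text{for all nodes }a\text{ and }t\le\tau.\tag{4.12}$$

It holds at time 0. Suppose it holds at a time $t<\tau$. Then $z\le4d\Theta w_o$. One step multiplies $w_a/w_o$ by at most $(1-2N\eta)^{-2}\le4/3$, so we need only consider nodes with $w_a>\frac32\Theta w_o$. For such a node, $(\Gamma w)_a-w_a\le-\frac12\Theta w_o$. By (4.1) and (4.3),

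$$(Aw)_a-(Aw)_o\le\gamma_a\Big(-\tfrac12\Theta w_o+\frac z{8d}\Big)\le0.$$

Its ratio therefore does not increase. This proves (4.12) and the first assertion.

Put $\phi=\Gamma W+b\kappa Z-cW_1$. By (4.3) and (4.6),

$$\log\frac{w_a}{w_o}=\gamma_a(\phi_a-W_a+r_a),\qquad|r_a|\le\varepsilon_*W_*+O(1).$$

As $W_a$ and $W_*$ are nonnegative and nondecreasing, (4.12) implies

$$W_a\ge\mathcal M\phi_a-\varepsilon_*W_*-O(1).$$

On the other hand, $w_o\le z$ gives $e^{\gamma_aW_a}\Delta W_a\le e^{\gamma_a(\phi_a+r_a)}\Delta Z$. Summing with (4.5), we get

$$W_a\le\mathcal M\phi_a+\varepsilon_*W_*+O(\log(2+Z)).$$

Replacing $W_1$ by $T$ in $\phi$ changes $\mathcal M\phi$ by $O(\log T)$. Indeed, up to time $t_1$ both running maxima are $O(\log T)$, because $c\ge0$ and $Z=O(\log T)$. Afterwards their arguments differ by $O(1)$.

Thus, on $\{0,\dots,t\}$, the node part of $W$ satisfies

$$W=\mathcal M(\Gamma W+b\kappa Z-cT)$$

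with error at most $\varepsilon_*W_*(t)+O(\log(T+Z(t)))$. By homogeneity and the Lipschitz bound, $TY(\kappa Z/T)$ satisfies the same discrete equation with error $O(1)$. By Lemma 3.1 the two differ by at most $2\varepsilon_*W_*+O(\log(T+Z))$. Since $2\varepsilon_*\|h\|_1\le1$ and $|W_1-T|\le1$, (4.11) follows. ∎

**Theorem 4.1** (Hardness of the MED iteration). *Let $\mathcal L\in\mathrm{EXPTIME}$. Given a word $\omega$ and an integer $N\ge2$, one can compute an integer trace and a filter length $l$, in time polynomial in $|\omega|+N$, such that every local maximizer of $V$ is global. Moreover, there is a set of initial filters which contains all spikes and has uniform measure at least $1-1/N$ on the unit sphere of $\mathbb R^l$, and from which the exact iteration (1.2) behaves as follows.*

*(a) It converges, and $V\le V_{\max}/N$ during the first $\operatorname{tow}(N)$ steps.*

*(b) If $\omega\in\mathcal L$, its limit is a global maximizer.*

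*(c) If $\omega\notin\mathcal L$, its limit is not a local maximizer and has $V\le V_{\max}/N$.*

*Proof.* Increasing $N$ only strengthens the conclusions, so we may use the construction above.

If $w_j>0$ for some $j\ne0,*$, then $(Bw)_j<(Bw)_0$. Moving mass from $j$ to $0$ then increases $w^{\mathsf T}Bw$. On the edge from $e_0$ to $e_*$ the value is $1+(N+\eta A_{**})w_*^2$, which is strictly increasing. So $e_*$ is the only local maximizer. Its value is at least $N$, while the value at $e_0$ is 1.

Spikes are flat. If $f$ is standard Gaussian, then $|\hat f(\zeta_j)|^2$ has mean $l$, and the real or imaginary part of $\hat f(\zeta_j)$ has variance at least $l/2$. With $u=\Theta^{-1/2}$, the probability that $|\hat f(\zeta_j)|^2\notin[ul,l/u]$ is therefore at most $2\sqrt u+u\le3\sqrt u$. So flat filters have measure at least $1-3d\sqrt u=1-1/N$.

Take a flat initial filter. Convergence follows from Lemma 4.1 and Theorem 2.1. If $\tau$ is finite, Lemmas 4.2 and 4.3 give

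$$\tau>t_0\ge W_1(t_0)\ge\operatorname{tow}(N).$$

With Lemma 4.1 this proves (a). It remains to show that $\tau<\infty$ iff $\omega\in\mathcal L$.

Let $\omega\notin\mathcal L$. We show by induction that all times are safe. This is known for $t\le t_1$. Let $t>t_1$, and let all earlier times be safe. Then $t\le\tau$ and $W_*\le1$ by Lemma 4.2. By (4.11) and Theorem 3.1(ii),

$$\widehat H\ge\theta(T+\kappa Z)-O(\log(T+Z))\ge\tfrac\theta2(W_1+\kappa Z),$$

because $T\ge\operatorname{tow}(N)$ and $W_1\le T+1$. So $t$ is safe, and therefore $\tau=\infty$.

Let $\omega\in\mathcal L$, and suppose that $\tau=\infty$. By Lemma 4.3(iv), $t_1<\infty$, and there is a time with $|\kappa Z-Ts_0|\le1$. This time is later than $t_1$, since $s_0\ge\theta$ and $Z(t_1)=O(\log T)$. At this time (4.11) and Theorem 3.1(i) give

$$\widehat H\le-\theta T+W_*+O(\log T).$$

By (4.4) and (4.6),

$$\log\frac{w_*}{w_o}\ge\delta\theta T+\Big(\frac N\eta-\delta\Big)W_*-O(\log T)>\log(4d\Theta).$$

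This contradicts $w_*\le z\le4d\Theta w_o$. Hence $\tau<\infty$. ∎

**Corollary 4.1.** *Consider the exact MED iteration for an integer trace, started from a spike.*

*(i) It is EXPTIME-hard to decide whether it converges to a local maximizer of $V$, even for traces on which it converges and all local maximizers are global. No polynomial-time algorithm solves this problem.*

*(ii) Among the instances on which it converges to a global maximizer, the number of steps needed to reach $V\ge V_{\max}/2$ is not bounded by any fixed-height tower of exponentials in the input length.*

*Proof.* Theorem 4.1 with $N=2$ is a polynomial-time reduction from every language in EXPTIME. By the time hierarchy theorem [22], $\mathrm P\ne\mathrm{EXPTIME}$. This proves (i). For (ii), let $\mathcal L$ contain all words, fix $\omega$, and let $N\to\infty$. ∎
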